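# Regularization by the Feature Budget: A Neighboring Rule for Random Fourier Features That Does Not Saturate

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for kernel ridge regression with random features (KRR-RF) usually require enough features to imitate the kernel at the chosen ridge level. We study the opposite regime, in which the number of features $M$ and the ridge level $\lambda$ satisfy $M\lambda\to0$. For random Fourier features of a Matérn-type kernel on a cube, the empirical random feature effective dimension stops depending on $\lambda$. It is asymptotic to an explicit multiple of $M^\gamma$, where $\gamma$ is the capacity exponent. For stationary random targets we obtain the learning curve in closed form, including its constants.

The squared bias decays as $M^{-2r}$ for every smoothness exponent $r>0$, whereas exact kernel ridge regression saturates at $r=1$. A fully data-driven rule that compares neighboring feature counts attains the minimax rate on Sobolev balls, with no upper limit on the smoothness and no logarithmic loss. It selects $O(n^{1/(2r+\gamma)})$ features from a sample of size $n$. This order is necessary for all estimators with subexponential coefficients.

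## 1 Introduction

Kernel ridge regression (KRR) attains optimal nonparametric rates over a range of smoothness classes, but it has two familiar limitations. Its cost grows quickly with the sample size, and its rate stops improving once the source exponent $r$ exceeds one. Random features [2] address the first limitation. Since they are usually analyzed as an approximation to the kernel, one expects them to inherit the second.

Wang, Chen and Wang [1] tune KRR-RF by comparing neighboring estimators on the grid $\lambda_k=1/(hk)$. Their threshold is built from the empirical effective dimension $\mathcal N_{M,D}(\lambda)$. The number of features is a fixed budget, which must be large enough for the smallest grid point.

This grid has a second interpretation. If features are added one at a time and the unnormalized coefficients carry a fixed penalty $1/h$, then the model with $k$ features has ridge level exactly $1/(hk)$. This suggests a question.

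*What happens if the index of the grid counts features? What does $\mathcal N_{M,D}$ measure along that path, and how good is the estimator selected by neighboring comparisons?*

For Fourier features and large $h$, every point of this path violates the usual budget condition. We show that the path is nevertheless minimax optimal, including at smoothness levels where the exact kernel is not.

**Related literature on feature budgets and saturation.** Rudi and Rosasco [3] gave sufficient budgets for $1/2\le r\le1$. Misspecified extensions appear in [1] and, more generally, in [4]. Nguyen and Mücke [5] reach $r>1$ by replacing ridge regression with filters of higher qualification, using nearly $n$ features when $r$ is large. In [6] they choose both the stopping time and the number of features from the data. Saturation of exact KRR was proved in [7]. Selection by comparisons goes back to Lepskii [8], and its neighboring form for KRR is due to Lin [9].

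A second line of work treats model size as a regularizer, for Nyström subsampling [10] and for Gaussian random features [11]. Under Gaussian universality or concentration assumptions, deterministic formulas describe the risk [12], and optimally tuned models improve as features are added [13]. Fourier features behave differently.

On the approximation side, Mhaskar [14] used nearby inner weights to reproduce polynomials. Ming and Yu [15] prove spectral approximation rates for random Fourier expansions in one and several dimensions. We use the reproduction idea locally around each frequency, with a fixed sampling law and control of the coefficients. Our dimension count follows Landau [16]. In one dimension, completeness of exponentials above the Nyquist density follows from the Beurling–Malliavin theorem [17], which is applied to random sums of projections in [18]. We use a Poisson version as a tool and prove it by the standard mass transport method.

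**Our Contribution.** We determine the leading constant of $\mathcal N_{M,D}(\lambda)$ when $M\lambda\to0$ (Theorem 1), and the corresponding learning curve (Theorem 2). We then prove that neighboring comparisons in $M$ attain the minimax rate without saturation (Theorem 3), and that the selected number of features has the optimal order (Theorem 4). For every $r>1/2$, this order is polynomially smaller than the budgets in [1, 3, 4, 5]. The rule of [1] itself also escapes saturation when it is given suitably few features (Corollary 1).

## 2 Preliminaries

### 2.1 Kernel Ridge Regression with Random Fourier Features

Let $D=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from $y=f_\rho(x)+\varepsilon$. We write $\|\cdot\|_\rho$ and $\|\cdot\|_D$ for the population and empirical $L^2$ norms. Put $\langle w\rangle=1+|w|$ and $\nu=(2\pi)^{-d}$, and let $v_d$ be the volume of the unit ball. The dimension $d$ is fixed.

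**Assumption 1.** The input is uniform on $\mathcal X=[0,1]^d$. The noise is independent of the input, with mean zero, variance $\sigma^2>0$ and finite fourth moment.

**Assumption 2.** The kernel is $K(x,x')=\int\cos(w\cdot(x-x'))\,p(w)\,dw$. Here $p$ is an even, continuous, strictly positive probability density, and for some $\gamma\in(0,1)$,
$$|w|^{d/\gamma}p(w)\to c_p\in(0,\infty)\quad\text{as }|w|\to\infty .$$

Thus $p(w)\asymp\langle w\rangle^{-d/\gamma}$. All Matérn kernels are covered, and the exact effective dimension satisfies $\mathcal N(\lambda)\asymp\lambda^{-\gamma}$.

For $z=(w,b)$ let $\phi_z(x)=\sqrt2\cos(w\cdot x+b)$. Draw $w_j\sim p$ and $b_j\sim U(0,2\pi)$ independently of each other and of $D$. Write $z_j=(w_j,b_j)$, $\phi_j=\phi_{z_j}$ and $f_c=\sum_{j\le M}c_j\phi_j$. The KRR-RF estimator is $f_{M,D,\lambda}=f_{\hat c}$, where
$$\hat c=\arg\min_{c\in\mathbb R^M}\ \|y-f_c\|_D^2+\eta|c|^2,\qquad \eta=M\lambda. \tag{1}$$
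Comparison with $c=0$ gives $\eta|\hat c|^2\le\|y\|_D^2$.

Let $G$ and $G_D$ be the population and empirical Gram matrices of $\phi_1,\dots,\phi_M$. The random feature effective dimensions are
$$\mathcal N_M(\lambda)=\operatorname{Tr}G(G+\eta)^{-1},\qquad \mathcal N_{M,D}(\lambda)=\operatorname{Tr}G_D(G_D+\eta)^{-1}.$$

**Assumption 3.** For some $r,R>0$ and $s=rd/\gamma$, the target is the restriction of a real function $f$ on $\mathbb R^d$ with $\int|\hat f(\xi)|^2\langle\xi\rangle^{2s}d\xi\le R^2$.

For $r\le1$, the source condition $f_\rho\in\operatorname{Ran}L_K^r$ implies Assumption 3, by interpolation between $r=0$ and $r=1$. Here $L_K$ is the integral operator of $K$. Under Gaussian noise, the classical minimax rate for this class [21] is
$$e_n=n^{-s/(2s+d)}=n^{-r/(2r+\gamma)}.$$

### 2.2 Saturation and the Neighboring Early-Stopping Rule

Consider a Hölder continuous kernel on a compact domain, with eigenvalues of order $j^{-1/\gamma}$, and a nonzero target in $\operatorname{Ran}L_K$. Li, Zhang and Lin [7] prove that, for every deterministic sequence $\lambda_n\to0$, the mean squared error of exact KRR given the design is at least of order $n^{-2/(2+\gamma)}$ in probability. We use this result only as a benchmark.

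We need two properties of the neighboring early-stopping rule (NESR) of [1], both immediate from its definition. Fix its step size, confidence level and threshold constant. Then its grid ends at $\lambda_{K_{ES}}\asymp(\log n)/n$. Moreover, its selected index $k_{ES}$ satisfies
$$\|f_{M,D,\lambda_k}-f_{M,D,\lambda_{k+1}}\|_D\le \frac{C\log^2n}{k}\sqrt{\frac{\mathcal N_{M,D}(\lambda_k)+1}{n}},\qquad k_{ES}\le k<K_{ES}. \tag{2}$$

## 3 Method

### 3.1 Motivation and Key Estimates

Near a frequency $\xi$, the sampled frequencies have density $Mp(\xi)$. Functions on the unit cube have $\nu$ degrees of freedom per unit volume of frequency. These two densities cross at the radius
$$\Omega=(c_pM/\nu)^{\gamma/d}.$$
Frequencies well below $\Omega$ are oversampled, and a small ridge lets the model reproduce them almost exactly. Frequencies well above $\Omega$ are mostly absent. The feature count therefore acts like a spectral cutoff. The next two results make this precise.

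Define the penalized approximation error
$$A_\eta(f)=\min_{c\in\mathbb R^M}\ \|f-f_c\|_\rho^2+\eta|c|^2 .$$

**Proposition 1.** *Under Assumptions 1–3, for each $\theta\in(0,1)$ there is a constant $C$ such that, for all $M\ge1$ and $0<\eta\le1$,*
$$\mathbb E A_\eta(f_\rho)\le CR^2\big(M^{-2r}+\eta M^{\theta-1}\big).$$

We say that $(M,\lambda)$ is in the *polynomial regime* if $n\to\infty$ and, for some fixed $\beta>0$,
$$n^\beta\le M^\gamma\le n^{1-\beta},\qquad \lambda\ge n^{-1/\beta}. \tag{3}$$

**Theorem 1.** *Suppose Assumptions 1–2 hold. Let $M\to\infty$, $M\lambda\to0$ and $\log(1/\lambda)=o(\Omega)$. Then*
$$\frac{\mathcal N_M(\lambda)}{\Omega^d}\longrightarrow\frac{\nu v_d}{1-\gamma}\quad\text{in }L^1 .$$
*In the polynomial regime, the same limit holds for $\mathcal N_{M,D}(\lambda)$.*

For example, the kernel $e^{-|x-x'|}$ on $[0,1]$ gives $\mathcal N_M(\lambda)\sim2\sqrt{2M}/\pi$ throughout this range of $\lambda$. Gaussian feature models with the same kernel predict the order $\min\{M,\lambda^{-\gamma}\}$ [11, 12], which can be polynomially larger.

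### 3.2 A Neighboring Rule in the Number of Features

We follow the path $\lambda=1/(hM)$ with $h=n$, and keep its dyadic points.

**Algorithm 1.** The inputs are the sample $D$ and a budget exponent $a\in(0,1/\gamma)$. The choice $a=1$ is always allowed.

1. Set $k_{\max}=\lceil a\log_2n\rceil$ and $M_k=2^k$. Draw $M_{k_{\max}}$ features.
2. For $0\le k\le k_{\max}$, solve (1) with the first $M_k$ features and $\eta=1/n$. Denote the fit by $f_k$ and its empirical effective dimension by $N_k$.
3. Set $\mathcal W_k=2\|y\|_D\sqrt{(N_k+\log^2n)/n}$.
4. Let $\hat k$ be the largest $k\ge1$ with $\|f_k-f_{k-1}\|_D>3\mathcal W_k$, or $0$ if there is none. Return $f_{\hat k}$.

The linear systems are leading blocks of a single matrix, so one Cholesky factorization serves the whole path. The threshold uses neither the smoothness, the radius nor the noise level.

### 3.3 Comparison with Existing Feature Budgets

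For Fourier features, $\langle\phi_z,(L_K+\lambda)^{-1}\phi_z\rangle_\rho\to1/\lambda$ as $|w|\to\infty$. The compatibility exponent $\alpha$ of [1, 3] therefore equals one, and the known budgets are as follows.

| Method | Smoothness | Number of features |
|---|---|---|
| KRR-RF, oracle tuning [3, 4] | $1/2\le r\le1$ | $n^{\frac{1+\gamma(2r-1)}{2r+\gamma}}\log n$ |
| NESR [1] | $1/2\le r\le1$ | $n^{1+\gamma(2r-1)}$, up to logarithms |
| Filters of higher qualification [5] | $r>1$ | $n^{\frac{2r}{2r+\gamma}}\log n$ |
| Model selected by Algorithm 1 | $2r+\gamma\ge1/a$ | $n^{\frac1{2r+\gamma}}$ |

The earlier results hold for general bounded features under source conditions, while ours use the Fourier structure. Algorithm 1 also examines about $n^a$ features during its search. The choice $a=1/(1+\gamma)$ covers all $r\ge1/2$ at once.

## 4 Theory

The first result gives the exact risk, averaged over a stationary target.

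**Theorem 2.** *Suppose Assumptions 1–2 hold, and let $r>0$ and $s=rd/\gamma$. Let $f_\rho$ be a measurable centered random field, independent of the inputs, noise and features, with*
$$\mathbb Ef_\rho(x)f_\rho(x')=\int\cos(\xi\cdot(x-x'))S(\xi)\,d\xi .$$
*Assume that $S\ge0$ is bounded and $|\xi|^{2s+d}S(\xi)\to c_S\in(0,\infty)$. If (3) holds and $\lambda\le M^{-\max\{1,2r\}-\beta}$, then*
$$\mathbb E\|f_{M,D,\lambda}-f_\rho\|_\rho^2=(1+o(1))\left[\frac{\gamma v_dc_S}{2r(2r+1)}\,\Omega^{-2s}+\frac{\nu v_d}{1-\gamma}\,\frac{\sigma^2\Omega^d}{n}\right].$$

The right side does not involve $\lambda$. Its terms have orders $M^{-2r}$ and $M^\gamma/n$, and they balance at $M\asymp n^{1/(2r+\gamma)}$.

The remaining results concern deterministic targets. All $O_P$ bounds are uniform over the ball in Assumption 3.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $2r+\gamma\ge1/a$. Then Algorithm 1 satisfies*
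$$\|f_{\hat k}-f_\rho\|_\rho=O_P\big(n^{-\frac r{2r+\gamma}}\big),\qquad M_{\hat k}=O_P\big(n^{\frac1{2r+\gamma}}\big).$$

Any given $r>0$ is covered by taking $a$ close enough to $1/\gamma$.

**Remark 1.** Let $f_\rho=L_Ku$, where $u\ne0$ is smooth and supported inside the cube. Assumption 3 then holds for every $r$. The squared error of Algorithm 1 is $O_P(n^{-1+\epsilon})$ for every $\epsilon>0$, while exact KRR is subject to the lower bound $n^{-2/(2+\gamma)}$ of Section 2.2.

**Theorem 4.** *Suppose Assumptions 1–2 hold. Fix $r,R>0$ and $\delta\in(0,1)$, and let $B_M\ge1$ satisfy $\log B_M=o(M^{\gamma/d})$. There is $c_\delta>0$ such that, for all large $M$, some deterministic target satisfying Assumption 3 has*
$$\mathbb P\Big(\inf_{|c|\le B_M}\|f_c-f_\rho\|_\rho\ge c_\delta RM^{-r}\Big)\ge1-\delta .$$

Since $\eta|\hat c|^2\le\|y\|_D^2$, no choice of $\lambda\ge n^{-C}$, even a data-dependent one, attains the minimax rate with $M=o(n^{1/(2r+\gamma)})$. In drawing this conclusion we may assume that $M$ is at least a power of $n$, because the infimum decreases with $M$.

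**Corollary 1.** *Suppose Assumptions 1–3 hold, $2r+\gamma>1$ and $M\asymp n^{1/(2r+\gamma)}$. Then the unmodified NESR estimator has error $O_P(n^{-r/(2r+\gamma)}\log^3n)$ in $\|\cdot\|_\rho$. No upper bound on $r$ is required.*

## 5 Proofs

### 5.1 Notation and Tools

Let $\mathbb G=\mathbb R^d\times(\mathbb R/2\pi\mathbb Z)$, with measure $dz=dw\,db/2\pi$. Put $e_z(x)=e^{i(w\cdot x+b)}$, so that $\phi_z=\phi_{-z}=\sqrt2\operatorname{Re}e_z$. Fix a Schwartz function $\psi$ with $|\psi|\ge1$ on $\mathcal X$ and with $\hat\psi$ supported in the unit ball.

On $L^2(\mathcal X)$ let $T=\sum_{j\le M}\phi_j\otimes\phi_j$ and $Q_\eta=T(T+\eta)^{-1}$. Then $\mathcal N_M(\lambda)=\operatorname{Tr}Q_\eta$ and $A_\eta(f)=\langle f,(I-Q_\eta)f\rangle_\rho$. The minimizer defining $A_\eta(f)$ has residual $(I-Q_\eta)f$. Define
$$g(\xi)=\mathbb E\big[A_\eta(\cos\xi\cdot x)+A_\eta(\sin\xi\cdot x)\big]=\int_0^{2\pi}\mathbb EA_\eta(\phi_{\xi,b})\frac{db}{2\pi}\in[0,1].$$
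Plancherel's theorem, applied to each eigenfunction of $Q_\eta$, gives
$$\mathbb E\mathcal N_M(\lambda)=\nu\int(1-g(\xi))\,d\xi. \tag{4}$$

We use three standard facts.

* **Poisson processes** [19]. A Poisson process $\Pi$ on $\mathbb G$ with intensity $\mu\,dz$ is ergodic under translations. For measurable $F\ge0$ it satisfies the Mecke equation $\mathbb E\sum_{z\in\Pi}F(z,\Pi\setminus\{z\})=\mu\int\mathbb EF(z,\Pi)\,dz$.
* **Matrix Chernoff** [20]. Let $X_i$ be independent $m\times m$ matrices with $0\preceq X_i\preceq bI$ and $\sum\mathbb EX_i\succeq\mu I$. Then $\sum X_i\succeq\mu I/2$, except with probability at most $me^{-\mu/(8b)}$.
* **Matrix Bernstein** [20]. Let $X_i$ be i.i.d. $m\times m$ matrices with $0\preceq X_i\preceq bI$ and $\mathbb EX_i\preceq I$. For $t\le1$, we have $\|n^{-1}\sum_{i\le n}X_i-\mathbb EX_1\|\le t$, except with probability at most $2me^{-nt^2/(4b)}$.

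### 5.2 Oversampled Frequencies

**Lemma 1.** *Fix $k>0$ and $\theta\in(0,1)$. Put $\varrho(\xi)=Mp(\xi)$ and $\bar g=\min\{1,\varrho^{-k}+\eta\varrho^{\theta-1}\}$. Then $g\le C\bar g$, and for every real $f\in L^2(\mathbb R^d)$,*
$$\mathbb EA_\eta(f)\le C\int|\hat f|^2\,\bar g .$$

*Proof.* For each $z=(\xi,b)$ we construct $c^z\in\mathbb R^M$, supported on $\{j:|w_j-\xi|\le1\}$, such that $q_z=e_z-\sum_jc^z_je_{z_j}$ satisfies
$$\mathbb E\big[\|\psi q_z\|^2_{L^2(\mathbb R^d)}+\eta|c^z|^2\big]\le C\bar g(\xi). \tag{5}$$

If $\bar g(\xi)=1$, take $c^z=0$. Otherwise $\varrho=\varrho(\xi)>1$. Set $\epsilon=\varrho^{-\theta/d}$, $m=\varrho^{1-\theta}$ and $t_j=(w_j-\xi)/\epsilon$, and fix an integer $\ell\ge kd/(2\theta)$. Consider
$$V_j=\mathbf 1\{|t_j|\le1\}\,\big(e^{ib_j}t_j^\iota\big)_{|\iota|<\ell},$$
indexed by multi-indices $\iota$ and regarded as real vectors. They are i.i.d. and bounded.

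The phases are uniform, $p$ is comparable to $p(\xi)$ on the unit ball about $\xi$, and monomials are linearly independent on a ball. Hence $\sum_j\mathbb EV_jV_j^\top\succeq c_0mI$. By matrix Chernoff, $\sum_jV_jV_j^\top\succeq c_0mI/2$ outside an event of probability at most $Ce^{-c_1m}\le C'\varrho^{-k}$. On that exceptional event take $c^z=0$.

Otherwise let $c^z$ be the real solution of least norm of
$$\sum_jc_jV_j=\big(e^{ib}\mathbf 1\{\iota=0\}\big)_{|\iota|<\ell}.$$
It has the required support, and $|c^z|^2\le C/m$. Since $\mathbb E\#\{j:|t_j|\le1\}\le Cm$, also $\mathbb E\|c^z\|_1^2\le C$. Taylor expansion of $e^{i\epsilon t_j\cdot x}$ gives $|q_z(x)|\le\|c^z\|_1(\epsilon|x|)^\ell$ on $\mathbb R^d$. As $\epsilon^{2\ell}\le\varrho^{-k}$, this proves (5). Taking real parts gives $g\le C\bar g$.

For the last claim, continuity allows us to assume $\hat f\in L^1$. Put $z(\xi)=(\xi,\arg\hat f(\xi))$, so that $f=\nu\int|\hat f|\,e_{z(\xi)}d\xi$. Let $c=\nu\int|\hat f|\,c^{z(\xi)}d\xi$.

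The $j$th coordinate of $c^{z(\xi)}$ vanishes unless $|\xi-w_j|\le1$. The Fourier transform of $\psi q_{z(\xi)}$ vanishes at $\zeta$ unless $|\xi-\zeta|\le2$. Cauchy–Schwarz over these balls and Plancherel's theorem give
$$\Big\|\psi\Big(f-\sum_jc_je_{z_j}\Big)\Big\|_2^2+\eta|c|^2\le C\int|\hat f|^2\big(\|\psi q_{z(\xi)}\|_2^2+\eta|c^{z(\xi)}|^2\big)d\xi .$$
Restrict to $\mathcal X$, take real parts and apply (5). ∎

*Proof of Proposition 1.* Take $k=2r$, and note that $\langle\xi\rangle^{-2s}\asymp(\varrho/M)^{2r}$. Where $\varrho\le1$, we have $\bar g\langle\xi\rangle^{-2s}\le CM^{-2r}$. On the remaining range $1\le\varrho\le CM$, a power of $\varrho$ is largest at an endpoint. There,
$$\bar g\langle\xi\rangle^{-2s}\le CM^{-2r}+C\eta\,(M^{-2r}+M^{\theta-1}).$$
Now apply Lemma 1. ∎

### 5.3 Frequencies of Order $\Omega$

Regard $H=L^2(\mathcal X;\mathbb C)$ as a real Hilbert space, with inner product $\operatorname{Re}\int u\bar v$.

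**Lemma 2.** *Let $\Pi$ be a Poisson process on $\mathbb G$ with intensity $2\nu t\,dz$, where $t>0$. Let $V(\Pi)$ be the closed real span of $\{e_z:z\in\Pi\}$. Then*
$$\mathbb E\operatorname{dist}(1,V(\Pi))^2\le(1-t)_+ .$$

*Proof.* Multiplication by $e_\zeta$ is an orthogonal map, and $V(\Pi+\zeta)=e_\zeta V(\Pi)$. By ergodicity, the event $V(\Pi)=H$ has probability zero or one. In the second case there is nothing to prove, so assume the first.

Choose a nonzero $u\perp V(\Pi)$. The function $z\mapsto\langle u,e_z\rangle$ is real analytic and not identically zero. Hence $e_z\notin V(\Pi)$ for almost every $z$. By the Mecke equation, almost surely no $e_z$ with $z\in\Pi$ lies in the closed span of the others.

Let $\Pi_\epsilon$ consist of the points whose frequency is farther than $\epsilon$ from all other frequencies. It is stationary with intensity $2\nu t_\epsilon$, where $t_\epsilon\uparrow t$ as $\epsilon\downarrow0$. Define $Y:\ell^2(\Pi_\epsilon;\mathbb R)\to H$ by $Yc=\sum c_ze_z$. This map is bounded, because the Fourier supports of the functions $\psi e_z$ have bounded overlap. It is injective by the preceding paragraph.

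The polar factor $U$ of $Y$ is therefore an isometry into $V(\Pi)$. It is the strong limit of $Y(Y^*Y+\tau)^{-1/2}$ as $\tau\downarrow0$. Thus the vectors $u_z=U\delta_z$ are orthonormal and measurable, and $u_{z+\zeta}(\Pi+\zeta)=e_\zeta u_z(\Pi)$.

Put $m(z,\zeta)=\langle u_z,e_\zeta\rangle^2$. This quantity is invariant under simultaneous translation of $z$, $\zeta$ and $\Pi$. By Plancherel's theorem, $\int m(z,\zeta)\,d\zeta=1/(2\nu)$.

Let $B=[0,1)^d\times(\mathbb R/2\pi\mathbb Z)$. With $z$ ranging over $\Pi_\epsilon$, stationarity gives
$$\mathbb E\sum_zm(z,0)=\sum_{l\in\mathbb Z^d}\mathbb E\sum_{z\in B+l}\int_Bm(z,\zeta)\,d\zeta=\sum_{l\in\mathbb Z^d}\mathbb E\sum_{z\in B}\int_{B-l}m(z,\zeta)\,d\zeta=t_\epsilon .$$
By Bessel's inequality, $\operatorname{dist}(1,V(\Pi))^2\le1-\sum_zm(z,0)$. Take expectations and let $\epsilon\downarrow0$. ∎

**Lemma 3.** *If $M\to\infty$ and $\eta\to0$, then for every $u\ne0$,*
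$$\limsup g(\Omega u)\le(1-|u|^{-d/\gamma})_+ .$$

*Proof.* Fix $L,\tau>0$, and put $\xi=\Omega u$ and $z=(\xi,b)$. Let $\Pi_M$ consist of those points $\pm z_j-z$ whose frequency has modulus at most $L$. For large $M$, each $j$ contributes at most one point. The law of $\Pi_M$ does not depend on $b$.

Uniformly in $|w|\le L$, we have $2Mp(\xi+w)\to2\nu t$ with $t=|u|^{-d/\gamma}$. So $\Pi_M$ converges in total variation to the process of Lemma 2, restricted to $|w|\le L$.

For a finite configuration $\Xi$ let
$$J_\tau(\Xi)=\min_{c\in\mathbb R^\Xi}\Big\|1-\sum_{\zeta\in\Xi}c_\zeta e_\zeta\Big\|^2+\tau|c|^2\le1 .$$
Let $q$ be the optimal residual for $\Xi=\Pi_M$. The same coefficients approximate $\phi_z$ by sampled features, with residual $\sqrt2\operatorname{Re}(e_zq)$. Its squared norm is
$$\|q\|^2+\operatorname{Re}\Big(e^{2ib}\int_{\mathcal X}e^{2i\xi\cdot x}q(x)^2dx\Big).$$
The second term disappears on taking expectations and averaging over $b$. Hence $g(\xi)\le\mathbb EJ_\tau(\Pi_M)$ once $\eta\le\tau$. Let $M\to\infty$, then $\tau\downarrow0$ and $L\uparrow\infty$. Dominated convergence and Lemma 2 finish the proof. ∎

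**Lemma 4.** *For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for all large $M$ and all $\lambda>0$,*
$$\mathcal N_M(\lambda)\le(1+\epsilon)^{2d+1}\nu v_d\Omega^d+\#\{j:|w_j|>\Omega\}+\lambda^{-1}e^{-c_\epsilon\Omega}.$$

*Proof.* Let $k=\lfloor\epsilon^2\Omega/(8\sqrt d)\rfloor$. Convolve the indicator of $[-\epsilon/4,1+\epsilon/4]$ with $k$ uniform densities on $[-\epsilon/(4k),\epsilon/(4k)]$. Let $\chi$ be the $d$-fold tensor product of the result. Then $\chi=1$ on $\mathcal X$, its support lies in a cube of side $1+\epsilon$, and
$$|\hat\chi(\zeta)|\le2^d\Big(\frac{4k\sqrt d}{\epsilon|\zeta|}\Big)^k\le2^d\Big(\frac{\epsilon\Omega}{2|\zeta|}\Big)^k.$$

Let $E$ be the space of real trigonometric polynomials on that cube with frequencies of modulus at most $(1+\epsilon)\Omega$. Counting lattice points gives $\dim E\sim(1+\epsilon)^{2d}\nu v_d\Omega^d$. If $|w_j|\le\Omega$, truncating the Fourier series of $\chi\phi_j$ approximates $\phi_j$ on $\mathcal X$ by an element of $E$, with error at most $C\Omega^d2^{-k}$.

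Let $P$ project onto the span of $E|_{\mathcal X}$ and the features with $|w_j|>\Omega$. Since $Q_\eta\preceq I$ and $Q_\eta\preceq T/\eta$,
$$\operatorname{Tr}Q_\eta\le\operatorname{rank}P+\eta^{-1}\sum_j\|(I-P)\phi_j\|_\rho^2 .$$
The claim follows from $M/\eta=1/\lambda$. ∎

*Proof of Theorem 1, population part.* Put $F_M(u)=1-g(\Omega u)\ge0$ and $F(u)=\min\{1,|u|^{-d/\gamma}\}$. Then $\int F=v_d/(1-\gamma)$. Lemma 3 and dominated convergence give $\int(F-F_M)_+\to0$.

The count in Lemma 4 is binomial, with mean asymptotic to $\nu v_d\Omega^d\gamma/(1-\gamma)$. Lemma 4 and (4) therefore give $\limsup\int F_M\le\int F$. Together these imply
$$\int\big|g(\Omega u)-(1-|u|^{-d/\gamma})_+\big|\,du\to0. \tag{6}$$
By (4), $\mathbb E\mathcal N_M/\Omega^d\to\nu\int F$. Lemma 4 and binomial concentration also give $\mathbb E(\mathcal N_M/\Omega^d-\nu\int F)_+\to0$. These two limits imply convergence in $L^1$. ∎

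### 5.4 From the Population to the Sample

The usual leverage bound of order $1/\lambda$ is too weak here, since $\lambda$ may be far below $1/n$. We replace it by a bound that uses the sparsity of the high frequencies and holds up to the boundary of the cube.

**Lemma 5.** *Let $n^\beta\le M^\gamma\le n^{1-\beta}$. Fix $\kappa\ge1$, and put $\tau=n^{-\kappa}$ and $\delta_n=n^{-\beta/5}$. For large $n$, there is an event $\mathcal E$ of probability at least $1-2n^{-\kappa}$, depending only on the features and inputs, on which*
$$\sup_{x\in\mathcal X}f_c(x)^2\le n^{1-\beta/2}\big(\|f_c\|_\rho^2+\tau|c|^2\big)\quad\text{for all }c, \tag{7}$$
$$(1-\delta_n)G-\tau I\preceq G_D\preceq(1+\delta_n)G+\tau I. \tag{8}$$

*Proof.* Put $L=n^{\beta/(7d)}$ and $\Lambda=\{\pm w_j:|w_j|>\Omega L^2\}$. For $|w|>\Omega L^2$ we have $Mp(w)\le CL^{-2d}$. Hence the probability that some point of $\Lambda$ has $J$ others within distance $L$ is at most $M(CL^{-d})^J$. For a sufficiently large constant $J$, this is below $n^{-\kappa}/2$. A binomial tail bound gives $|\Lambda|\le C\Omega^d$ with at least the same confidence.

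On these events, greedy coloring splits $\Lambda$ into $L$-separated sets $\Lambda_1,\dots,\Lambda_J$.

Fix $x\in\mathcal X$ and an integer $m$. Choose a cube $\mathcal C$ of side $1/2$ with a vertex at the origin, such that $x+\mathcal C\subset\mathcal X$. Only $2^d$ such cubes are needed. Let $\chi$ be a smooth probability density supported in $\mathcal C/(J+m)$, and let $\varphi(w)=\int e^{iw\cdot t}\chi(t)\,dt$. Define
$$F(w)=\Big(1-\varphi\Big(\frac w{\Omega L^3}\Big)\Big)^m\prod_{l=1}^J\Big(1-\sum_{\zeta\in\Lambda_l}\varphi(w-\zeta)\Big).$$

Each of the $J+m$ factors has the form $1-\tilde\varphi$, where $\tilde\varphi$ is the transform of a function supported in $\mathcal C/(J+m)$. Moreover $\|\tilde\varphi\|_\infty\le C$ and $\|\tilde\varphi\|_2^2\le C(\Omega L^3)^d$. For the sums over $\Lambda_l$, the first bound follows from separation and the second from $\|\tilde\varphi\|_2^2\le\|\tilde\varphi\|_\infty\|\tilde\varphi\|_1\le C|\Lambda|$. Expanding the product gives
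$$1-F(w)=\int_{\mathcal C}e^{iw\cdot t}\mu(t)\,dt,\qquad\|\mu\|_2^2\le C(\Omega L^3)^d\le Cn^{1-4\beta/7}.$$

We have $|F(\pm w_j)|\le CL^{-m}$ for every $j$. If $|w_j|\le\Omega L^2$, each of the first $m$ factors is $O(1/L)$. If the frequency belongs to $\Lambda_l$, the corresponding factor is $O(L^{-m})$, because $\varphi(0)=1$ and $\varphi$ decays rapidly. Therefore
$$\Big|f_c(x)-\int_{\mathcal C}f_c(x+t)\mu(t)\,dt\Big|\le CL^{-m}\sqrt M\,|c| .$$
Cauchy–Schwarz and a large constant $m$ give (7).

Write $\Phi(x)=(\phi_j(x))_{j\le M}$. Then (7) says that $\Phi(x)^\top(G+\tau)^{-1}\Phi(x)\le n^{1-\beta/2}$. Condition on the features, and apply matrix Bernstein to the outer products of $(G+\tau)^{-1/2}\Phi(x_i)$. This gives (8), with failure probability at most $2M\exp(-n^{\beta/10}/4)$. ∎

*Proof of Theorem 1, empirical part.* By (8), the ordered eigenvalues of $G$ and $G_D$ satisfy $|\hat\mu_j-\mu_j|\le\delta_n\mu_j+\tau$. The function $\mu/(\mu+\eta)$ is increasing, concave, zero at zero and $1/\eta$-Lipschitz. Thus, on $\mathcal E$,
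$$|\mathcal N_{M,D}-\mathcal N_M|\le\delta_n\mathcal N_M+M\tau/\eta .$$
Off $\mathcal E$, both dimensions are at most $M$. Taking $\kappa$ large completes the proof. ∎

### 5.5 Proof of Theorem 2

*Step 1: the approximation error.* The covariance formula gives $\mathbb EA_\eta(f_\rho)=\int Sg$. Fix $t\in(0,1)$. By (6) and dominated convergence,
$$\Omega^{2s}\int_{|\xi|\ge t\Omega}Sg\longrightarrow c_S\int_{|u|>1}|u|^{-2s-d}(1-|u|^{-d/\gamma})\,du=\frac{\gamma v_dc_S}{2r(2r+1)}.$$

For the remaining frequencies, apply Lemma 1 with $k=2r+1$ and $\theta=\beta/2$. We have $S\le C\langle\xi\rangle^{-2s-d}$ and $\varrho\asymp(\Omega/\langle\xi\rangle)^{d/\gamma}$. Hence
$$\int_{|\xi|<t\Omega}Sg\le C\Omega^{-2s}(t+\Omega^{-1})^{d/\gamma}+C\eta\,(M^{-2r}+M^{\theta-1})\log\Omega .$$
The last term is $o(M^{-2r})=o(\Omega^{-2s})$ by the condition on $\lambda$. Letting $t\downarrow0$ shows that $\mathbb EA_\eta(f_\rho)$ is asymptotic to the first term in the theorem.

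*Step 2: the smoother is asymptotically a projection.* For $\mu\ge0$,
$$0\le\frac\mu{\mu+\eta}\Big(1-\frac\mu{\mu+\eta}\Big)\le2\Big(\frac\mu{\mu+\eta}-\frac\mu{\mu+2\eta}\Big).$$
Step 1 and Theorem 1 give the same limits for $\eta$ and for $2\eta$. Put $q=(I-Q_\eta)f_\rho$. It follows that
$$\mathbb E\|q\|_\rho^2\sim\mathbb EA_\eta(f_\rho),\qquad \mathbb E\operatorname{Tr}G_D^2(G_D+\eta)^{-2}\sim\frac{\nu v_d}{1-\gamma}\Omega^d. \tag{9}$$

*Step 3: sampling.* Use Lemma 5 with $\kappa$ large. Given the features and inputs, the risk is at most $CM/\eta$, because $\|f_{\hat c}\|_\rho^2\le2M\|y\|_D^2/\eta$. The complement of $\mathcal E$ therefore contributes $o(1/n)$. Its contribution to (9) is negligible in the same way.

The signal and noise contributions to the risk add, since the noise is centered. The noise contributes $(\sigma^2/n)\operatorname{Tr}[G\,G_D(G_D+\eta)^{-2}]$. By (8), on $\mathcal E$ this equals
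$$\frac{\sigma^2}n\Big[(1+O(\delta_n))\operatorname{Tr}G_D^2(G_D+\eta)^{-2}+O(M\tau/\eta)\Big].$$

For the signal, let $c^*$ be the minimizer defining $A_\eta(f_\rho)$, and let $c^0$ solve (1) with noiseless labels. Then
$$c^0-c^*=(G_D+\eta)^{-1}Z,\qquad Z=\frac1n\sum_iq(x_i)\Phi(x_i)-\eta c^* .$$
By the population normal equation, $Z$ is centered given the features and the target. On $\mathcal E$ we have $G+\eta\preceq2(G_D+\eta)$, so
$$\|f_{c^0}-f_{c^*}\|_\rho^2\le4Z^\top(G+\eta)^{-1}Z.$$
For features satisfying (7), the conditional mean of the right side is at most $4n^{-\beta/2}\|q\|_\rho^2$. The signal thus contributes $(1+o(1))\mathbb E\|q\|_\rho^2+o(1/n)$. Combining the two contributions with (9) proves the theorem. ∎

### 5.6 Proofs of Theorem 3, Theorem 4 and Corollary 1

*Proof of Theorem 3.* Let $H_k$ be the hat matrix of $f_k$. The features are nested and $\eta$ is fixed. Hence $0\preceq H_0\preceq H_1\preceq\dots\preceq I$, and $N_k=\operatorname{Tr}H_k$ is nondecreasing.

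Given the inputs and features, $n\|H_k\varepsilon\|_D^2$ has mean at most $\sigma^2N_k$ and variance at most $CN_k$. By Chebyshev's inequality and a union bound, with probability $1-O(1/\log n)$,
$$n\|H_k\varepsilon\|_D^2\le2\sigma^2(N_k+\log^2n)\quad\text{for all }k .$$
Projecting $y$ orthogonally to the vector $(f_\rho(x_i))_i$ shows that $\|y\|_D^2\ge\sigma^2-o_P(1)$. Also $\|y\|_D=O_P(1)$. We may therefore work on the event that $\|y\|_D^2\ge\sigma^2/2$ and $\|H_k\varepsilon\|_D\le\mathcal W_k$ for all $k$.

Let $k^*\le k_{\max}$ be the first index with $M_{k^*}\ge n^{1/(2r+\gamma)}$. Let $c^*$ be the minimizer defining $A_\eta(f_\rho)$ with $M_{k^*}$ features, and put
$$b^2=\|f_\rho-f_{c^*}\|_D^2+\eta|c^*|^2 .$$
By Proposition 1, both $\mathbb Eb^2$ and $\mathbb E\|f_\rho-f_{c^*}\|_\rho^2$ are $O(e_n^2)$. For $k\ge k^*$, the vector $c^*$ padded with zeros is a competitor in the noiseless version of (1). Thus
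$$\|f_k-f_\rho\|_D\le b+\mathcal W_k,\qquad k\ge k^*. \tag{10}$$

Concavity of the trace function gives $\mathbb E\mathcal N_{M,D}\le\mathbb E\mathcal N_M$. Use Lemma 4 when $M_k^\gamma\ge(\log n)^{2d}$, and use $N_k\le M_k$ otherwise. This gives $\mathbb EN_k\le CM_k^\gamma+(\log n)^{2d/\gamma}$. Summing the geometric series,
$$\sum_{k\le k^*}\mathcal W_k=O_P(e_n). \tag{11}$$

*Case 1: $\hat k>k^*$.* The threshold crossing and (10) give $3\mathcal W_{\hat k}<2b+2\mathcal W_{\hat k}$. Hence $\mathcal W_{\hat k}<2b$, and $\|f_{\hat k}-f_\rho\|_D\le3b$.

*Case 2: $\hat k\le k^*$.* No index in $(\hat k,k^*]$ crosses its threshold. Summing the neighboring differences gives $\|f_{\hat k}-f_\rho\|_D\le b+4\sum_{k\le k^*}\mathcal W_k$.

By (11), the empirical error is $O_P(e_n)$ in both cases. Now apply Lemma 5 to all $M_{k_{\max}}$ features with $\kappa=2$, which is allowed because $0<a\gamma<1$. The selected coefficients satisfy $|\hat c|^2\le n\|y\|_D^2$, and $|c^*|^2\le nb^2$. By (8),
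$$\|f_{\hat k}-f_{c^*}\|_\rho^2\le2\|f_{\hat k}-f_{c^*}\|_D^2+2n^{-2}|\hat c-c^*|^2=O_P(e_n^2). \tag{12}$$
This proves the error bound.

Finally, fix $l\ge1$. If $\hat k\ge k^*+l$, then Case 1 gives $N_{k^*+l}\le N_{\hat k}\le Cnb^2$. By Theorem 1, $N_{k^*+l}\ge c_02^{l\gamma}ne_n^2$ with probability tending to one, where $c_0$ does not depend on $l$. Markov's inequality yields $\mathbb P(\hat k\ge k^*+l)\le C2^{-l\gamma}+o(1)$. Thus $M_{\hat k}=O_P(M_{k^*})$. ∎

*Proof of Theorem 4.* Choose $L\ge1$ with $L^{-d/\gamma}\le\delta/8$. Multiplying by a fixed smooth cutoff shows that $t\phi_{\xi,b}$ satisfies Assumption 3 whenever $|\xi|\le2L\Omega$, where $t=c_0R\Omega^{-s}$ and $c_0$ is small enough. Put $\eta=t^2/(4B_M^2)$. This choice satisfies the hypotheses of the population part of Theorem 1.

By (6), for large $M$ there is $\xi$ with $L\Omega\le|\xi|\le2L\Omega$ and $g(\xi)\ge1-\delta/4$. Hence $\mathbb EA_\eta(\phi_{\xi,b})\ge1-\delta/4$ for some $b$. On the other hand, $A_\eta(\phi_{\xi,b})\le\|\phi_{\xi,b}\|_\rho^2=1+o(1)$. Markov's inequality gives $A_\eta(\phi_{\xi,b})\ge1/2$ with probability at least $1-\delta$.

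Take $f_\rho=t\phi_{\xi,b}$. On this event, every $|c|\le B_M$ satisfies
$$\|f_c-f_\rho\|_\rho^2\ge t^2/2-\eta B_M^2=t^2/4 .$$
Since $\Omega^{-s}\asymp M^{-r}$, the theorem follows. ∎

*Proof of Corollary 1.* Put $\lambda=\lambda_{K_{ES}}$. Then $\eta=M\lambda\to0$, and $\eta\ge1/n$ for large $n$. Proposition 1 with $\theta=\gamma/2$ gives $\mathbb EA_\eta(f_\rho)=O(e_n^2)$. Theorem 1 gives $\mathbb E\mathcal N_{M,D}(\lambda)=O(ne_n^2)$. The bias and noise decomposition behind (10) then gives $\|f_{M,D,\lambda}-f_\rho\|_D=O_P(e_n)$.

The effective dimension is nonincreasing in the ridge level. Summing (2) therefore bounds the empirical distance from this fit to the NESR estimator by $O_P(e_n\log^3n)$. The argument for (12) transfers the bound to $\|\cdot\|_\rho$. ∎

## 6 Conclusion

For Fourier features of Matérn-type kernels, letting the grid $\lambda_k=1/(hk)$ count features gives a regularization path that does not saturate. Along this path, the empirical effective dimension counts sampled frequencies, capped at the Nyquist density. Neighboring comparisons attain the minimax rate and select a model of optimal order.

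The results are asymptotic, in fixed dimension and under uniform design. The exact bias constant is an average over stationary targets, while the rate statements are uniform over Sobolev balls. The Gaussian kernel used in the real-data experiments of [1] is not covered, because its spectral density does not have polynomial tails. The exact transition at $M\lambda\asymp1$ is also not determined here.
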